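\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\begin{document}
\title{Semi-online Scheduling of Bounded Integer Jobs:\\
A Buffer of Size $\Theta(m\Delta)$ Gives the Exact Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how many jobs an online scheduler must hold back in order to lose
nothing against the offline optimum. There are $m\geq2$ machines, and job
sizes are integers between $1$ and a known bound $\Delta$. We prove that a
buffer of $45m\Delta$ jobs suffices to produce a schedule of minimum
makespan, for lists of any length and for arbitrary machine speeds. For
$\Delta\geq3$ and every speed vector, a deterministic algorithm needs a
buffer of $\Omega(m\Delta)$ jobs to do so. The same tight order holds for the
number of jobs that must be reassigned at the end of the list. On identical
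machines with $\Delta\geq2$, lookahead cannot replace the buffer: the best
deterministic competitive ratio with lookahead $k\geq2(m-1)\Delta$ is
$1+\Theta(m/k)$. For every fixed number of identical machines and every
$K>0$, we also determine the limit, as $\Delta\to\infty$, of the best
deterministic ratio with a buffer of $\lceil K\Delta\rceil$ jobs.
\end{abstract}
\keywords{Buffer, Lookahead, Makespan, Semi-online, Subset Sums, Uniform
Machines.}

\section{Introduction}
In makespan scheduling, $n$ jobs are distributed over $m$ machines so that the
last machine finishes as early as possible. An online algorithm pays for
deciding before it has seen the whole list. We determine, up to a constant
factor, how many decisions must be postponed for this price to vanish when the
job sizes are bounded integers.

\noindent\textbf{Lookahead and Buffers.} An algorithm with $k$-lookahead sees
the next $k$ jobs when it assigns the current one. An algorithm with a buffer
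of size $k$ also sees $k+1$ unassigned jobs, but it chooses which of them to
assign. In a third model, every job is assigned on arrival, and a limited
number of jobs may be reassigned after the list ends.

\noindent\textbf{Competitive Analysis.} An algorithm $ALG$ is $c$-competitive
if $C_{ALG}(\sigma)\leq c\cdot C_{OPT}(\sigma)$ for every list $\sigma$. The
least such $c$ is its \textit{competitive ratio (CR)}. We allow no additive
constant, so a $1$-competitive algorithm returns an optimal schedule on every
input. All algorithms in this paper are deterministic.

\noindent\textbf{Related Work.} On identical machines, Graham's List
Scheduling (LS) has CR $2-\frac1m$ \cite{Graham66}. Buffers were introduced in
\cite{Kellerer,Zhang}. For unrestricted sizes, Englert et al.\ \cite{Englert}
found the best CR attainable with a bounded buffer. It is $\frac43$ for $m=2$,
it is $\frac{15}{11}$ for $m=3$, and it tends to about $1.466$. Sun and Fan
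\cite{Sun} attain it with a buffer of about $2.068m$ jobs, and Albers and
Hellwig \cite{Albers} with $O(m)$ reassignments. Dwibedy and Mohanty \cite{DM}
proposed $k$-lookahead as a substitute for a buffer.

The closest results on integer sizes at most $\Delta$ are offline. Mnich and
Wiese \cite{Mnich} showed that some optimal schedule on identical machines
spreads the jobs of each size almost evenly. A sharper version, due to
Govzmann et al.\ and proved in \cite{Jansen}, preassigns all but $2m\Delta$
jobs \emph{of each size}. This preassignment can be run online with a buffer
of $O(m\Delta^2)$ jobs. It is the best bound that we can extract from earlier
work, and it is confined to identical machines. For machines with speeds,
Rohwedder \cite{Rohwedder} reduces the offline problem to congruences modulo
one frequent size. For two machines, proximity for integer programs
\cite{Eisenbrand} puts an optimal schedule within $O(\Delta)$ moves of a
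greedy one.

\noindent\textbf{Research Motivation.} Dwibedy and Mohanty ask how much
lookahead is enough, and what it achieves on more than three machines
\cite{DM}. Their survey asks what additional information is necessary and
sufficient for $1$-competitiveness \cite{Survey}. Some restriction on the
sizes is unavoidable. Without one, no bounded buffer achieves a CR below
$\frac43$, and no bounded lookahead achieves a CR below $\frac32$
(Section~\ref{sec:la}). We therefore consider integer sizes in $[1,\Delta]$.

\noindent\textbf{Our Contribution.} For such sizes and $m\geq2$, we prove the
following.
\begin{itemize}
\item For arbitrary speeds, a buffer of size $45m\Delta$ gives CR exactly $1$
(Theorem~\ref{thm:main}). This is the main result. The key fact is that any
$45m\Delta$ jobs include one that can be assigned without harm, whatever jobs
arrive later.
\item For arbitrary speeds, an LS schedule can be made optimal by reassigning
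fewer than $46m\Delta$ jobs (Corollary~\ref{cor:ls}).
\item For $\Delta\geq3$, both bounds are tight up to an absolute constant, for
\emph{every} speed vector (Theorem~\ref{thm:lb}).
\item On identical machines with $\Delta\geq2$, no finite lookahead gives CR
$1$. For $k\geq2(m-1)\Delta$, the best CR is $1+\Theta(m/k)$
(Theorems~\ref{thm:lalb} and~\ref{thm:laub}).
\item For a fixed number of identical machines and a buffer of size
$\lceil K\Delta\rceil$, we find the limit of the best CR as
$\Delta\to\infty$ (Theorem~\ref{thm:curve}). It equals $1$ exactly when
$K\geq\frac{m-1}2$.
\end{itemize}
The main proof uses several known ideas. Discarding the few non-multiples of a
divisor, and combining an arithmetic progression with a full set of residues,
come from work on dense subset sums \cite{Galil,Bringmann,Lev}. Moving bundles
whose size is divisible by a fixed number appears in \cite{Rohwedder}. The new
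difficulty is that one job must be chosen for all continuations of the list at
once, and the optimal schedule may use every copy of it to fill a slow machine.

\section{Preliminaries}
\subsection{$m$-machine Scheduling Problem ($Q_m\,|\,p_i\leq\Delta\,|\,C_{max}$)}
Machines $M_1,\ldots,M_m$, where $m\geq2$, have speeds $s_1,\ldots,s_m>0$.
Job $J_i$ has size $p_i\in\{1,\ldots,\Delta\}$, and $p(X)$ denotes the total
size of a job set $X$. The load $l_j$ is the total size assigned to $M_j$, and
the makespan is $\max_j l_j/s_j$. Identical machines ($P_m$) have speed $1$.
LS assigns each job to a machine with the smallest current value of $l_j/s_j$.

A \textit{partition} $\mathcal P=(P_1,\ldots,P_m)$ of a job set places $P_j$
on $M_j$. Two partitions $\mathcal P$ and $\mathcal P'$ of the same set are
\textit{equivalent} if $p(P_j)=p(P'_j)$ for every $j$.

\subsection{Semi-online Models with Lookahead and with a Buffer}
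The algorithm knows the speeds and $\Delta$, but not $n$. With $k$-lookahead
($LA_k$), it assigns $J_i$ knowing those of $p_{i+1},\ldots,p_{i+k}$ that
exist. With a buffer of size $k$ ($B_k$), it may keep at most $k$ jobs
unassigned while it waits for the next job. It assigns the remaining jobs when
it learns that the list has ended.

\noindent\textbf{Illustration of the models.} Consider two identical machines
and a long list $\langle1,1,2,2,\ldots,2\rangle$. An optimal schedule separates
the unit jobs if the number of other jobs is even, and joins them otherwise. A
buffer of size $2$ holds the unit jobs until this parity is known. With
lookahead, they must be assigned too early.

\subsection{Facts on Sums of Integers}
The first lemma is folklore.

\begin{lemma}\label{lem:folk}
(a) Any $d$ integers have a nonempty submultiset whose sum is divisible by $d$.
(b) Two multisets of $D$ integers from $[1,D]$ have nonempty submultisets with
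equal sums.
\end{lemma}
\begin{proof}
(a) Two of the $d+1$ prefix sums agree modulo $d$.

(b) Let $a_0,\ldots,a_D$ and $b_0,\ldots,b_D$ be the prefix sums, where
$a_D\leq b_D$. Let $j(i)$ be the least index with $b_{j(i)}\geq a_i$. The
$D+1$ numbers $b_{j(i)}-a_i$ lie in $[0,D-1]$, so two are equal, say for
$i<i'$. Then $a_{i'}-a_i=b_{j(i')}-b_{j(i)}$. \qed
\end{proof}

We also use Scherk's theorem \cite{Scherk}. \textit{If
$A,B\subseteq\mathbb Z_x$ both contain $0$, and $a+b=0$ with $a\in A$ and
$b\in B$ holds only for $a=b=0$, then $|A+B|\geq|A|+|B|-1$.} The next lemma is
a standard consequence.

\begin{lemma}\label{lem:zero}
Let $x\in(D/2,D]$ be an integer. Let $X$ be a multiset of at least $D$ integers
from $(D/2,D]$ in which no value occurs more than $h$ times. Then some
submultiset of at most $D$ elements has sum $ax$ for an integer
$1\leq a\leq2h-1$.
\end{lemma}
\begin{proof}
Keep exactly $x$ elements, and split them into $h$ possibly empty classes
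without repeated values. Distinct values in $(D/2,D]$ are distinct modulo $x$.
Let $A_i\subseteq\mathbb Z_x$ consist of $0$ and the residues of class $i$.

Suppose that no nonempty choice of at most one element per class has a sum
divisible by $x$. Then $\sum_i(|A_i|-1)=x$, and repeated use of Scherk's
theorem gives $|A_1+\cdots+A_h|\geq x+1$, which is impossible. Hence such a
choice exists. It has at most $x\leq D$ elements, and its sum is at most
$hD<2hx$. \qed
\end{proof}

\section{Results on Identical Machines with $k$-Lookahead
($P_m\,|\,LA_k,\,p_i\leq\Delta\,|\,C_{max}$)}\label{sec:la}
\subsection{Lower Bound Result}
\begin{theorem}\label{thm:lalb}
On identical machines with $\Delta\geq2$, every algorithm with $k$-lookahead
has CR at least $1+\frac1{2\lceil k/m\rceil+2}$.
\end{theorem}
\begin{proof}
Let $t=\lceil k/m\rceil$. The list starts with $m$ unit jobs, followed by $tm$
jobs of size $2$. The unit jobs are assigned before anything beyond this prefix
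is visible.

\noindent\textbf{Case 1:} Some machine receives no unit job. End the list.
Then $C_{OPT}=2t+1$, which is the average load. One load of the algorithm is
even, so $C_{ALG}\geq2t+2$.

\noindent\textbf{Case 2:} Every machine receives one unit job. Append a job of
size $2$. Pairing two unit jobs shows that $C_{OPT}=2t+2$. The loads of the
algorithm are all odd, and their average exceeds $2t+1$. So
$C_{ALG}\geq2t+3$. \qed
\end{proof}

\subsection{Upper Bound Result}
\begin{theorem}\label{thm:laub}
On identical machines with $k\geq2(m-1)\Delta$, some algorithm with
$k$-lookahead has CR at most $1+2(m-1)/k$.
\end{theorem}
\begin{proof}
If $n\leq k$, the whole list is visible and we schedule it optimally.
Otherwise, run LS until the end becomes visible, which happens when $k$ jobs
remain. Assign these as LS would if they came in nonincreasing order of size.

Let $W$ be the total size. In this modified order, let $p$ be the size of the
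last job on a most loaded machine, and let $F$ be the total size of the later
jobs. Then $C_{ALG}\leq(W-F+(m-1)p)/m$. If there are at least $k/2$ later jobs,
then $F\geq(m-1)\Delta$ and $C_{ALG}\leq W/m$. Otherwise, more than $k/2$ jobs
have size at least $p$, so $p\leq2W/k$. In both cases the claim follows from
$C_{OPT}\geq W/m$. \qed
\end{proof}

\noindent\textbf{Observation.} If the sizes are unbounded, no fixed $k$ gives
a CR below $\frac32$. Present two jobs of size $x$, followed by $k$ unit jobs.
If the first two share a machine, stop. The ratio is at least $2x/(x+k)$.
Otherwise, append $m-1$ jobs of size $2x$. The ratio is at least $3x/(2x+k)$.
Now let $x\to\infty$. In particular, the upper bounds $\frac43$ and
$\frac{16}{11}$ stated in \cite{DM} for $1$-lookahead do not hold for arbitrary
positive sizes.

\section{Results on Uniform Machines with a Buffer
($Q_m\,|\,B_k,\,p_i\leq\Delta\,|\,C_{max}$)}
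\subsection{Lower Bound Result}
\begin{theorem}\label{thm:lb}
Let $\Delta\geq3$ and $L=\lfloor m/2\rfloor\lfloor(\Delta+1)/4\rfloor$. For
every speed vector, a $1$-competitive algorithm needs a buffer of size at least
$L$. In the reassignment model, it needs at least $L/2$ reassignments.
\end{theorem}
\begin{proof}
Present $m\Delta$ unit jobs, and let $l_1,\ldots,l_m$ be the resulting loads.
Put $t=\lfloor(\Delta+1)/4\rfloor$. Call $M_j$ \textit{far} at time $T$ if
$\lfloor s_jT\rfloor-l_j$ is at distance at least $t$ from every multiple of
$\Delta$. This condition is periodic in $T$, and it holds during a fraction
$(\Delta-2t+1)/\Delta>\frac12$ of each period. By averaging, there are
arbitrarily large $T$ at which more than $m/2$ machines are far. Fix one for
which the capacities $c_j=\lfloor s_jT\rfloor$ satisfy $\sum_jc_j>m\Delta$.

Continue with jobs of size $\Delta$ and at most one smaller \textit{extra} job,
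so that the total size is $\sum_jc_j$. All jobs fit within the capacities.
Indeed, place the new jobs first. During this process more than $m\Delta$
capacity is free, so some machine has room for the next job. The initial unit
jobs fill the remaining space. Hence $C_{OPT}\leq T$, and every optimal
schedule has load exactly $c_j$ on $M_j$.

In the final schedule, at least $\lfloor m/2\rfloor$ far machines do not hold
the extra job. On each of them, the number of initial unit jobs is congruent to
$c_j$ modulo $\Delta$, so it differs from $l_j$ by at least $t$. A buffered job
changes one of these numbers by one, and a reassignment changes at most two of
them by one. \qed
\end{proof}

\noindent\textbf{Research Question:} \textit{Does a buffer of this order always
suffice?}

\subsection{A $1$-competitive Semi-online Algorithm: $m$-$CORE$}
The algorithm first extracts a well-mixed subset of the buffer $B$. The
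extraction maintains a set $R\subseteq B$ and integers $d,D$ such that all sizes
in $R$ belong to $\{d,2d,\ldots,Dd\}$. The \textit{weight} of a job in $R$ is
its size divided by $d$, and $w(X)$ denotes total weight. A job in $R$ is
\textit{heavy} if its weight exceeds $D/2$, and \textit{light} otherwise. We aim
for two conditions.
\begin{itemize}
\item[(C1)] $R$ contains at least $22mD$ heavy jobs.
\item[(C2)] For every integer $2\leq e\leq D$, the set $R$ contains at least
$22mD$ jobs whose weight is not divisible by $e$.
\end{itemize}
Start with $R=B$, $d=1$ and $D=\Delta$. If (C1) fails, delete the heavy jobs
from $R$ and replace $D$ by $\lfloor D/2\rfloor$. Otherwise, if (C2) fails for
some $e$, delete the jobs whose weight is not divisible by $e$ and replace
$(d,D)$ by $(ed,\lfloor D/e\rfloor)$. Repeat until both conditions hold. We call
the final set $R$ the \textit{core} of $B$. Jobs deleted from $R$ stay in the
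buffer.

\begin{algorithm}
\caption{$m$-$CORE$}
\begin{algorithmic}
\STATE Initially, $B=\emptyset$ and $l_1=\cdots=l_m=0$.
\FOR{each arriving job}
\STATE Add the job to $B$, and let $W$ be the total size received so far.
\IF{$|B|=45m\Delta$}
\STATE Compute the core $R$ of $B$.
\STATE Let $J^*$ be a heavy job whose weight is most frequent among the heavy
jobs.
\STATE Let $v$ maximize $s_vW/(s_1+\cdots+s_m)-l_v$.
\STATE Remove $J^*$ from $B$, assign it to $M_v$, and update $l_v$.
\ENDIF
\ENDFOR
\STATE Assign the jobs left in $B$ so as to minimize the resulting makespan.
\end{algorithmic}
\end{algorithm}

On identical machines, $M_v$ is a least loaded machine. Each arrival takes a
number of arithmetic operations polynomial in $m$ and $\Delta$. The last line is
an offline problem on fewer than $45m\Delta$ jobs. Dynamic programming over the
added loads solves it in $(m\Delta)^{O(m)}$ operations, independently of $n$.

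\subsection{Upper Bound Result}
\begin{theorem}\label{thm:main}
For all speeds and every list $\sigma$ with sizes in $\{1,\ldots,\Delta\}$,
algorithm $m$-$CORE$ uses a buffer of size at most $45m\Delta$ and produces a
schedule of makespan $C_{OPT}(\sigma)$.
\end{theorem}
We prove the theorem through Lemmas~\ref{lem:core}--\ref{lem:safe}. The first
shows that the core exists and is large. Its parameter $E$ is $0$ until
Section~\ref{sec:reassign}.

\begin{lemma}\label{lem:core}
If $|B|\geq45m\Delta+E$ with $E\geq0$, the extraction terminates with $D\geq1$,
and
\begin{equation}\label{eq:weight}
w(R)\geq m(11D^2+\Delta)+E.
\end{equation}
\end{lemma}
\begin{proof}
Initially, $|R|\geq44mD+m\Delta+E$. A step deletes fewer than $22mD$ jobs and
at least halves $D$, so it preserves this inequality. Thus $R$ never becomes
empty, $D$ stays positive, and the process terminates. At the end, any $22mD$
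heavy jobs weigh at least $11mD^2$, and there are at least $m\Delta+E$ further
jobs. \qed
\end{proof}

An \textit{adjuster} is a set of at most $5D$ core jobs whose subset weights
include every integer in $[D^2-D,D^2]$. Its weight is at most $5D^2$. We will
use adjusters to turn approximately correct loads into exact ones.

\begin{lemma}\label{lem:adjuster}
Suppose that a subset of $R$ contains at least $5D$ heavy jobs and, for every
$2\leq e\leq D$, at least $5D$ jobs whose weight is not divisible by $e$. Then
it contains an adjuster.
\end{lemma}
\begin{proof}
Choose a set $H$ of $4D$ heavy jobs from the subset. Let $e$ be a most frequent
weight in $H$, let $\mu$ be its multiplicity, and put $h=\lceil\mu/2\rceil$.

We grow a set $X\subseteq H$ such that $e$ divides $w(X)$ and every multiple of
$e$ in $[0,w(X)]$ is a subset weight of $X$. Initially, $X$ consists of the
$\mu$ jobs of weight $e$. Suppose that $|H\setminus X|\geq2D$. Capping every
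multiplicity in $H\setminus X$ at $h$ retains at least half of these jobs. By
Lemma~\ref{lem:zero}, some $Z\subseteq H\setminus X$ has weight $ae$, where
$1\leq a\leq2h-1\leq\mu$. Since $w(Z)\leq w(X)$, adding $Z$ to $X$ preserves the
property. Eventually $|X|>2D$, and so $w(X)>D^2$.

Next we grow a set $Y$, initially empty and disjoint from $H$. Let
$S\subseteq\mathbb Z_e$ be the set of residues of the subset weights of $Y$. If
$S\neq\mathbb Z_e$, then $\{a:S+a=S\}$ is a proper subgroup. It therefore
consists of the multiples of a divisor $f\geq2$ of $e$. Adding to $Y$ a job
whose weight is not divisible by $f$ enlarges $S$. At most $e-1$ additions are
needed, so $|H\cup Y|<5D$ throughout, and a suitable unused job always exists.
We end with $S=\mathbb Z_e$ and $w(Y)\leq D^2-D$.

Given an integer $t\in[D^2-D,D^2]$, choose $Y'\subseteq Y$ with
$w(Y')\equiv t\pmod e$. Then $t-w(Y')$ is a multiple of $e$ in $[0,D^2]$, and
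hence a subset weight of $X$. So $X\cup Y$ is an adjuster. \qed
\end{proof}

Now consider a partition of any job set that contains $R$. The \textit{share}
of $M_j$ is $w(P_j\cap R)$. A machine is \textit{rich} if its share is at least
$5D^2$, and \textit{poor} otherwise. The \textit{pool} is the set of core jobs
on rich machines. The partition is \textit{normal} if at most $11mD$ core jobs
lie outside the pool.

\begin{lemma}\label{lem:normal}
Every partition is equivalent to a normal partition.
\end{lemma}
\begin{proof}
By (C1), some machine holds at least $22D$ heavy jobs, and this machine is rich.
Suppose that a poor machine holds at least $D$ light jobs. By
Lemma~\ref{lem:folk}(b), we can exchange a nonempty set of them for heavy jobs
of the same total weight from the rich machine. No load or share changes, and
the number of light jobs on poor machines decreases. Repeat until every poor
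machine holds fewer than $D$ light jobs. A poor machine also holds fewer than
$10D$ heavy jobs, so the partition is now normal. \qed
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\mathcal P$ be normal, let $Z$ be a set of at most $D$ pool jobs, and
suppose that $p(P_v)\geq d(6D^2+\Delta)$. Then some equivalent partition places
$Z$ on $M_v$ and leaves every poor machine other than $M_v$ unchanged.
\end{lemma}
\begin{proof}
Let $V$ consist of $v$ and the indices of the rich machines. Take all core jobs
off the machines in $V$. Give each $j\in V$ a \textit{quota} $r_j$ equal to its
former share. Returning core jobs of weight exactly $r_j$ to $M_j$ would
restore its load. We preserve this property throughout.

\textbf{Step 1: Raising the quota of $M_v$.} Suppose that $r_v<6D^2$. Then the
non-core jobs on $M_v$ have total size $p(P_v)-dr_v>d\Delta$, so there are at
least $d$ of them. By Lemma~\ref{lem:folk}(a), some of them have total size
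$da$ for an integer $1\leq a\leq\Delta$.

The quotas and the shares outside $V$ sum to $w(R)$. By \eqref{eq:weight}, one
of these $m$ numbers is at least $11D^2+\Delta$. It must be a quota $r_u$ with
$u\neq v$. Move the chosen jobs to $M_u$, decrease $r_u$ by $a$, and increase
$r_v$ by $a$. Repeat until $r_v\geq6D^2$. The other quotas remain at least
$5D^2$.

\textbf{Step 2: Placing $Z$.} Put $Z$ on $M_v$ and decrease $r_v$ by
$w(Z)\leq D^2$. Every quota is now at least $5D^2$, and the quotas sum to the
weight of the unplaced jobs.

\textbf{Step 3: Reserving adjusters.} From the unplaced jobs, choose disjoint
adjusters $G_j$ for $j\in V\setminus\{v\}$, one after another. Before each
choice, the number of core jobs that are placed or reserved is at most
\[
11mD+D+5(m-2)D\leq22mD-5D.
\]
So Lemma~\ref{lem:adjuster} applies, by (C1) and (C2).

\textbf{Step 4: Filling the quotas.} Process the indices
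$j\in V\setminus\{v\}$ in any order. Suppose that $b$ of them remain, including
the current index $j$. The unplaced jobs weigh at least $r_j+5bD^2$, because
the quotas of $v$ and of the $b-1$ later indices are still open. The $b$
reserved adjusters weigh at most $5bD^2$. Hence the unplaced jobs that are not
reserved weigh at least $r_j$.

Put such jobs on $M_j$ until its unfilled quota first becomes at most $D^2$.
Each weight is at most $D$, so the unfilled quota then lies in $[D^2-D,D^2]$.
Fill it exactly with a subset of $G_j$, and release the rest of $G_j$.

At the end, the unplaced jobs weigh exactly $r_v$. Put them on $M_v$. \qed
\end{proof}

The next lemma is the central one. The job $J^*$ in it depends on $B$ alone,
while the other jobs and the partition are arbitrary.

\begin{lemma}\label{lem:safe}
Let $|B|\geq45m\Delta$, and choose $J^*$ as in algorithm $m$-$CORE$. Let
$\mathcal P$ be a partition of any job set containing $B$, and suppose that
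$p(P_v)\geq\lfloor p(B)/m\rfloor$. Then some equivalent partition places $J^*$
on $M_v$.
\end{lemma}
\begin{proof}
By \eqref{eq:weight}, we have
$p(P_v)\geq\lfloor d\,w(R)/m\rfloor\geq d(6D^2+\Delta)$. By
Lemma~\ref{lem:normal}, we may assume that $\mathcal P$ is normal. Let $x$ be
the weight of $J^*$, and let $\mu$ be its multiplicity in $R$. Jobs of equal
size are interchangeable, so it suffices to bring any core job of weight $x$ to
$M_v$. Assume that none is there already.

\noindent\textbf{Case 1:} The pool contains a job of weight $x$. Apply
Lemma~\ref{lem:transfer} to this job.

\noindent\textbf{Case 2:} All $\mu$ core jobs of weight $x$ are on poor
machines. Some poor machine $M_u$ with $u\neq v$ holds $\alpha\geq\mu/m$ of
them. Put $h=\lceil\alpha/2\rceil\geq\mu/(2m)$.

The pool contains at least $11mD$ heavy jobs. By the choice of $J^*$, no weight
occurs among them more than $\mu$ times. Capping every multiplicity at $h$
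therefore retains at least a fraction $1/(2m)$ of them, and so at least $D$
jobs. Lemma~\ref{lem:zero} gives a set $Z$ of at most $D$ pool jobs with
$w(Z)=ax$, where $1\leq a\leq2h-1\leq\alpha$.

Lemma~\ref{lem:transfer} brings $Z$ to $M_v$ without changing $M_u$. Now
exchange $Z$ for $a$ jobs of weight $x$ from $M_u$. No load changes. \qed
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:main}.} Fix $\sigma$, and let
$T=C_{OPT}(\sigma)$. We show by induction that the assignments made so far
extend to a schedule of $\sigma$ with makespan $T$. This is clear before the
first assignment.

Consider a step that assigns $J^*$ to $M_v$, and take an extension that exists
before this step. Let $P_j$ be the set of buffered and future jobs that it puts
on $M_j$. Add dummy unit jobs to $P_j$ until
$p(P_j)=\lfloor s_jT\rfloor-l_j$.

Put $T_0=W/(s_1+\cdots+s_m)$, so that $T_0\leq T$. The numbers $s_jT_0-l_j$ sum
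to $p(B)$, and the largest is the one with $j=v$. Hence
\[
p(P_v)\geq\lfloor s_vT_0-l_v\rfloor\geq\lfloor p(B)/m\rfloor.
\]
Apply Lemma~\ref{lem:safe} and delete the dummy jobs. The result is an
extension of makespan at most $T$ with $J^*$ on $M_v$. This completes the
induction. The last line of the algorithm therefore finds a schedule of
makespan $T$. \qed

\medskip
\noindent\textbf{Remark 1.} On identical machines, the objective can be chosen
after the list ends. Wait until $|B|=46m\Delta$, and select $J^*$ from any
subset $B'$ of $45m\Delta$ jobs. In an extension whose loads differ pairwise by
at most $\Delta$, machine $M_v$ still receives size at least
$p(B)/m-\Delta\geq p(B')/m$. By Lemma~\ref{lem:safe}, every feasible load
vector of this kind stays attainable. These vectors include one that maximizes
the minimum load and, for each $q\geq1$, one that minimizes the $\ell_q$-norm.
Indeed, when two loads differ by more than $\Delta$, moving a job from the
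larger to the smaller harms neither objective.

\subsection{Upper Bound Result for Reassignments}\label{sec:reassign}
The same lemmas give a proximity theorem for partitions.

\begin{theorem}\label{thm:prox}
Let $\mathcal A$ and $\mathcal P$ be partitions of a set of jobs with sizes in
$\{1,\ldots,\Delta\}$. Put $E_j=\max\{0,p(A_j)-p(P_j)\}$ and $E=\sum_jE_j$.
Then some partition equivalent to $\mathcal P$ differs from $\mathcal A$ in
fewer than $45m\Delta+E$ jobs.
\end{theorem}
\begin{proof}
Replace $\mathcal P$ by an equivalent partition that differs from $\mathcal A$
in as few jobs as possible. Set aside the jobs on which the two agree. This
changes no $E_j$. By minimality, no equivalent partition of the remaining set
$B$ agrees with $\mathcal A$ on any job.

Suppose that $|B|\geq45m\Delta+E$. Compute the core of $B$, make $\mathcal P$
normal, and let $Q$ be its pool. The shares of the poor machines sum to at most
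$5mD^2$. So \eqref{eq:weight} gives $p(Q)\geq md(6D^2+\Delta)+E$. Hence some
$v$ satisfies
\[
p(A_v\cap Q)\geq d(6D^2+\Delta)+E_v.
\]
Then $p(P_v)\geq p(A_v)-E_v\geq d(6D^2+\Delta)$. By Lemma~\ref{lem:transfer},
an equivalent partition places a job of $A_v\cap Q$ on $M_v$. This is a
contradiction. \qed
\end{proof}

\begin{corollary}\label{cor:ls}
For all speeds and all sizes in $\{1,\ldots,\Delta\}$, an LS schedule can be
made optimal by reassigning fewer than $46m\Delta$ jobs.
\end{corollary}
\begin{proof}
Put $c_j=\lfloor s_jC_{OPT}\rfloor$. LS only chooses a machine with
$l_j\leq c_j$, so it ends with $l_j\leq c_j+\Delta$ for all $j$. Add dummy unit
jobs until the total size is $\sum_jc_j$. Let $\mathcal P$ be an optimal
schedule, filled with the dummies to the loads $c_j$. Let $\mathcal A$ be the
LS schedule, with each dummy in turn added to a machine whose load is below
$c_j$. Then $E\leq m\Delta$. Apply Theorem~\ref{thm:prox} and delete the
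dummies. \qed
\end{proof}

\section{Results on Identical Machines with a Smaller Buffer
($P_m\,|\,B_k,\,p_i\leq\Delta\,|\,C_{max}$)}
We now determine how the CR falls as the buffer grows on the scale of $\Delta$.
For $\rho\geq1$, $W\geq0$ and $1\leq i\leq m$, define
\[
c_i(\rho,W)=\min_{0\leq z\leq1}
\Bigl(\rho\max\Bigl\{z,\frac{W+iz}m\Bigr\}-z\Bigr).
\]
This function is nonnegative, continuous, and nondecreasing in both arguments.
Let $\rho_m(K)$ be the least $\rho\geq1$ such that
\begin{equation}\label{eq:profile}
\sum_{i=1}^mc_i(\rho,W)\geq W-K\qquad\text{for all }W\geq0.
\end{equation}
Since $c_i(2,W)\geq W/m$, we have $\rho_m(K)\leq2$.

\begin{theorem}\label{thm:curve}
Fix $m\geq2$ and $K>0$. As $\Delta\to\infty$, the best CR on $m$ identical
machines with a buffer of size $k=\lceil K\Delta\rceil$ tends to $\rho_m(K)$.
\end{theorem}
In both parts of the proof we divide all sizes by $\Delta$, so that they lie in
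$[1/\Delta,1]$.

\subsection{Lower Bound Result}
Fix $\rho$ with $1\leq\rho<\rho_m(K)$. For $W\geq m/\rho$ and $i\geq m-m/\rho$,
the function $c_i$ equals $\rho W/m$ plus a constant. There are at least
$m/\rho$ such indices, so $\sum_ic_i-W$ is nondecreasing for $W\geq m/\rho$.
Therefore \eqref{eq:profile} fails for some $W$ with $0<W\leq m/\rho$. Fix this
$W$.

Suppose that an algorithm is $\rho$-competitive. Present
$\lceil W\Delta\rceil$ jobs of size $1/\Delta$. The resulting loads
$l_1\leq\cdots\leq l_m$ sum to at least $W-K-1/\Delta$. We show that
$l_i\leq c_i(\rho,W)+O(1/\Delta)$ for every $i$. For large $\Delta$, this
contradicts the choice of $W$.

\noindent\textbf{Case 1:} $i\geq m/\rho$. Here $c_i=\rho W/m$. The claim
follows because the list may end at this point.

\noindent\textbf{Case 2:} $i<m/\rho$. The minimum defining $c_i$ is attained at
$z=\min\{1,W/(m-i)\}$. With $T=(W+iz)/m$, we have $T\geq z$ and
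$c_i=\rho T-z$. Moreover, $\rho T<2z$. Indeed, either $T=z$ and $\rho<2$, or
$z=1$ and $W+i<2m/\rho$.

Append $i$ jobs of size $\lceil z\Delta\rceil/\Delta$. Then
$C_{OPT}\leq T+O(1/\Delta)$. For large $\Delta$, the algorithm must put these
jobs on different machines. Hence $l_i+z\leq\rho T+O(1/\Delta)$, as claimed.

\subsection{Upper Bound Result}
We adapt the load profiles of \cite{Englert,Albers} and Graham's rule of
scheduling the largest jobs optimally \cite{Graham69}. Let $\rho=\rho_m(K)$ and
$C=C_{OPT}$. Lists of at most $k$ jobs are scheduled optimally, so assume that
$n>k$.

Keep the $k$ largest jobs in the buffer, and let $S$ denote the total size
assigned so far. Assign each evicted job to a machine with
$l_i\leq c_i(\rho,S+K)$. Such a machine exists by \eqref{eq:profile}. An
evicted job has size at most $mC/k$. When the list ends, we therefore have
$l_i\leq c_i(\rho,S+K)+mC/k$ for all $i$.

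Let $g=\lceil\sqrt k\rceil$. Split the $g$ largest buffered jobs optimally into
$m$ groups, with totals $\pi_1\geq\cdots\geq\pi_m$. Then $\pi_1\leq C$. We may
assume that $\pi_1-\pi_m\leq1$, by choosing an optimal split with the least sum
of squares. Put group $i$ on $M_i$. Taking $z=\pi_i-\pi_m$ in the definition of
$c_i$ gives
\[
c_i(\rho,S+K)+\pi_i
\leq\rho\max\Bigl\{\pi_i,\frac{S+K+\sum_j\pi_j}m\Bigr\}
\leq\rho\Bigl(1+\frac gk\Bigr)C.
\]
The last step holds because the other $k-g$ buffered jobs have total size at
least $K-g/\Delta$, and $1/\Delta\leq mC/k$. Each of these jobs has size at most
$mC/g$, so LS completes it by time $C+mC/g$. The CR is thus at most
$\rho+O(m/\sqrt k)$. This proves Theorem~\ref{thm:curve}. \qed

\medskip
\noindent\textbf{Observations}
\begin{itemize}
\item We have $c_i(1,W)=\max\{0,W-m+i\}/m$. These numbers sum to at least
$W-\frac{m-1}2$, with equality for $W\geq m-1$. So $\rho_m(K)=1$ if and only if
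$K\geq\frac{m-1}2$.
\item The function $\sum_ic_i-W$ vanishes at $W=0$, is linear between
consecutive integers, and is nondecreasing for $W\geq m-1$. It therefore
suffices to check \eqref{eq:profile} at $W=1,\ldots,m-1$. This gives
\[
\rho_2(K)=\max\Bigl\{1,\frac{4-2K}3\Bigr\},\qquad
\rho_3(K)=\max\Bigl\{1,\frac{15-6K}{11},\frac{4-K}3\Bigr\}.
\]
As $K\to0$, these tend to the known ratios $\frac43$ and $\frac{15}{11}$ for
unrestricted sizes.
\end{itemize}

\section{Concluding Remarks}
For integer sizes at most $\Delta$, where $\Delta\geq3$, an optimal schedule
can be built online by postponing or revising $\Theta(m\Delta)$ decisions, and
this order is necessary for every speed vector. On identical machines, no
finite lookahead achieves the same. The scheduler must be able to choose which
jobs wait. We have not determined the leading constant for exact optimality,
since Theorem~\ref{thm:curve} only locates the point at which the ratio tends
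to $1$.

\medskip
\noindent\textbf{Research Challenges}
\begin{itemize}
\item What is the leading constant of the smallest buffer that gives CR exactly
$1$, and how does it depend on the speeds?
\item What is the analogue of $\rho_m(K)$ for a lookahead of $K\Delta$ jobs?
\item For real sizes in $[1,\Delta]$, how large a buffer is needed for CR
$1+\varepsilon$?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Albers} Albers, S., Hellwig, M.: On the value of job migration in
online makespan minimization. arXiv:1111.0773 (2011)
\bibitem{Bringmann} Bringmann, K., Wellnitz, P.: On near-linear-time algorithms
for dense subset sum. In: Proc. SODA (2021)
\bibitem{Survey} Dwibedy, D., Mohanty, R.: Semi-online scheduling: a survey.
arXiv:2005.08614 (2020)
\bibitem{DM} Dwibedy, D., Mohanty, R.: Semi-online scheduling with lookahead.
arXiv:2306.06003 (2023)
\bibitem{Eisenbrand} Eisenbrand, F., Weismantel, R.: Proximity results and
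faster algorithms for integer programming using the Steinitz lemma. ACM Trans.
Algorithms \textbf{16}(1) (2020)
\bibitem{Englert} Englert, M., \"Ozmen, D., Westermann, M.: The power of
reordering for online minimum makespan scheduling. SIAM J. Comput.
\textbf{43}(3) (2014)
\bibitem{Galil} Galil, Z., Margalit, O.: An almost linear-time algorithm for
the dense subset-sum problem. SIAM J. Comput. \textbf{20}(6) (1991)
\bibitem{Graham66} Graham, R.L.: Bounds for certain multiprocessing anomalies.
Bell Syst. Tech. J. \textbf{45} (1966)
\bibitem{Graham69} Graham, R.L.: Bounds on multiprocessing timing anomalies.
SIAM J. Appl. Math. \textbf{17} (1969)
\bibitem{Jansen} Jansen, K., Kahler, K., Zwanger, E.: Exact and approximate
high-multiplicity scheduling on identical machines. arXiv:2404.17274 (2024)
\bibitem{Kellerer} Kellerer, H., Kotov, V., Speranza, M.G., Tuza, Z.: Semi
on-line algorithms for the partition problem. Oper. Res. Lett. \textbf{21}
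(1997)
\bibitem{Lev} Lev, V.F.: On consecutive subset sums. Discrete Math.
\textbf{187} (1998)
\bibitem{Mnich} Mnich, M., Wiese, A.: Scheduling meets fixed-parameter
tractability. arXiv:1311.4021 (2013)
\bibitem{Rohwedder} Rohwedder, L.: ETH-tight FPT algorithm for makespan
minimization on uniform machines. arXiv:2501.04859 (2025)
\bibitem{Scherk} Scherk, P.: Distinct elements in a set of sums. Amer. Math.
Monthly \textbf{62}, 46--47 (1955)
\bibitem{Sun} Sun, H., Fan, R.: Improved semi-online makespan scheduling with a
reordering buffer. Inf. Process. Lett. \textbf{113} (2013)
\bibitem{Zhang} Zhang, G.: A simple semi on-line algorithm for $P2//C_{\max}$
with a buffer. Inf. Process. Lett. \textbf{61} (1997)
\end{thebibliography}
\end{document}
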